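# ATTAINABLE PERTURBATION BOUNDS FOR THE SYMMETRIC PROCRUSTES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let $X$ be the symmetric matrix of least Frobenius norm that minimises the Frobenius norm of $AX-B$, where $A$ and $B$ are $m\times n$, $m\ge n$ and $A\ne0$. We determine, to within absolute constant factors, the largest changes in $X$ and in the residual caused by perturbations of a given size. The perturbation of $A$ is assumed to preserve rank and to have 2-norm at most half the smallest nonzero singular value. The estimates hold for each individual problem, and they show that Higham's bounds can be too large by an arbitrary factor. The estimate for $X$ contains a second order term, which can dominate the first order term by an arbitrary factor.

*Mathematics Subject Classification:* 65F20, 65F35.

*Keywords:* Symmetric Procrustes problem, least squares, perturbation bound, condition number, singular value decomposition.

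## 1. Introduction.

The symmetric Procrustes (SP) problem is the constrained least squares problem

$$\min_{X=X^T}\|AX-B\|,\qquad A,B\in\mathbb R^{m\times n},\quad m\ge n, \tag{1.1}$$

where $\|\cdot\|$ is the Frobenius norm. Let $A$ have rank $r\ge1$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$, and put $\kappa=\sigma_1/\sigma_r$. Throughout, $X$ is the solution of minimal norm and $R=AX-B$. We write $\hat X$ and $\hat R$ for the same quantities when the data are $\hat A=A+E$ and $B+F$, where

$$\|E\|_2\le\alpha,\qquad \|F\|\le\beta,\qquad \operatorname{rank}(\hat A)=r. \tag{1.2}$$

We set $\theta=\alpha/\sigma_r$.

Higham [7, Theorem 1] proved that if $r=n$ and $\theta<1$ then

$$\|\hat X-X\|\le\frac1{1-\theta}\left(\frac{\beta}{\sigma_n}+\frac{\alpha\|X\|}{\sigma_n}+\frac{\alpha\|R\|}{\sigma_n^2}\right), \tag{1.3}$$

$$\|\hat R-R\|\le\beta+\alpha\|X\|+\frac{\alpha\|R\|}{\sigma_n}. \tag{1.4}$$

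For $r<n$ he gave similar bounds under the condition $\sqrt2\,\theta<1$. His proof rewrites (1.1) as an ordinary least squares (LS) problem and applies Wedin's theorem [12]. The SP problem has since been extended to other linear structures and to cones [1, 2, 4], but we know of no sharper perturbation bounds for (1.1).

For the LS problem the attainability of such bounds has been studied by van der Sluis [8], Gratton [5] and Grcar [6], among others. Their lower bounds do not carry over to (1.1), because only very special perturbations of the equivalent LS problem come from perturbations of $A$.

Our purpose is to find the true sizes of

$$\omega_X=\sup\|\hat X-X\|,\qquad \omega_R=\sup\|\hat R-R\|,$$

the suprema being taken over (1.2) with $A$ and $B$ fixed.

In section 2 we give computable coefficients $c_1$, $c_2$ such that, for $\theta\le1/2$, $\omega_X$ lies between two absolute constant multiples of $\beta/\sigma_r+c_1\alpha+c_2\alpha^2$. We obtain a corresponding result for $\omega_R$. In this range, therefore, no bound in terms of $\alpha$ and $\beta$ can improve on ours by more than a constant factor for any problem, of any rank or dimension.

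In section 3 we discuss evaluation of the bounds and derive, for full rank $A$, a closed form bound that never exceeds (1.3). Section 4 contains two examples.

## 2. Analysis.

The problem is invariant under $(A,B,X)\to(U^TAV,U^TBV,V^TXV)$ for orthogonal $U$ and $V$. Using the singular value decomposition (SVD) we may therefore assume that

$$A=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r).$$

Put $\sigma_i=0$ for $i>r$, and let $S_A(M)$ denote the minimal norm solution for the data $(A,M)$. By [7, (2.4)],

$$S_A(M)_{ij}=\frac{\sigma_im_{ij}+\sigma_jm_{ji}}{\sigma_i^2+\sigma_j^2}\quad\text{if }\min(i,j)\le r, \tag{2.1}$$

and the other entries are zero. The normal equations [7, (2.7)] say that $A^TR$ is skew-symmetric. Hence

$$X=\begin{bmatrix}Y&Z\\Z^T&0\end{bmatrix},\qquad R=\begin{bmatrix}R_{11}&0\\R_{21}&R_{22}\end{bmatrix},$$

where $Y$ is $r\times r$ and $R_{11}\Sigma^{-1}=(k_{ij})$ is skew-symmetric. We denote the first $r$ columns of $A$ and $R$ by $A_0$ and $R_0$. Empty blocks contribute zero to all formulas.

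The analysis rests on the representation

$$R=KA+R_N,\qquad K=\begin{bmatrix}R_{11}\Sigma^{-1}&-\Sigma^{-1}R_{21}^T\\R_{21}\Sigma^{-1}&0\end{bmatrix}=-K^T,\qquad R_N=\begin{bmatrix}0&0\\0&R_{22}\end{bmatrix}. \tag{2.2}$$

For full rank $A$, the splitting $B=AX-KA$ is the decomposition into horizontal and vertical parts used in Bures–Wasserstein geometry; see, for example, [3].

**LEMMA 1.** *Let $u_i$ be the left singular vectors of $A$, and let $N=I-A^+A$.*

(a) $\|S_A(M)\|\le\sqrt2\,\|A^+M\|$.

(b) $\|S_A(M)\|^2\le\sum_{i=1}^r\|2\sigma_iu_i^TM(A^TA+\sigma_i^2I)^{-1}\|^2$.

(c) *If $r=n$ then $\|S_A(M)\|\le\|MA^+\|$.*

(d) *$S_A(AW)=W-NWN$ for symmetric $W$, and $S_A(K'A)=0$ for skew-symmetric $K'$.*

PROOF. (a): The entry (2.1) is a convex combination of $(A^+M)_{ij}$ and $(A^+M)_{ji}$.

(b): $S_A(M)=H+H^T$, where $h_{ij}=\sigma_im_{ij}/(\sigma_i^2+\sigma_j^2)$ for $i\le r$ and $h_{ij}=0$ for $i>r$. The right-hand side is $4\|H\|^2$.

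(c): The entry (2.1) is $(MA^+)_{ij}+(MA^+)_{ji}$ multiplied by $\sigma_i\sigma_j/(\sigma_i^2+\sigma_j^2)\le1/2$.

(d): Substitute in (2.1). ■

These statements do not depend on the coordinates, so they apply also to $\hat A$. Let $\hat N=I-\hat A^+\hat A$, and let $\hat\Pi$ be the orthogonal projector onto $\{\hat AW:W=W^T\}$ in the trace inner product $\langle\cdot,\cdot\rangle$. From $B+F=\hat AX-(R+EX-F)$, $R=K\hat A-KE+R_N$ and Lemma 1(d) we obtain the exact relations

$$\hat X-X=S_{\hat A}(F-EX+KE-R_N)-\hat NX\hat N, \tag{2.3}$$

$$\|\hat R-R\|^2=\|\hat\Pi R\|^2+\|(I-\hat\Pi)(EX-F)\|^2. \tag{2.4}$$

We now define the quantities that enter the bounds. With $s_k(\cdot)$ denoting singular values in decreasing order, padded with zeros, let

$$\pi(M_1,M_2)=\Big(\sum_ks_k(M_1)^2s_k(M_2)^2\Big)^{1/2}=\max_{\|C\|_2\le1}\|M_1CM_2\|. \tag{2.5}$$

The second equality follows from von Neumann's trace inequality, the maximum being attained when $C$ matches up the singular vectors. Let $D_i=2\sigma_i(\Sigma^2+\sigma_i^2I)^{-1}$, and define $\mu\ge0$ by

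$$\mu^2=\min\{\operatorname{trace}\Lambda:\ \Lambda=\Lambda^T\succeq YD_i^2Y,\ \ 1\le i\le r\}, \tag{2.6}$$

where $\succeq$ is the positive semidefinite order. Finally, put

$$G=Y\Sigma^{-1},\qquad \rho=\|R_0\Sigma^{-2}\|,\qquad a=\pi(\Sigma^{-1},G),\qquad b=\pi(\Sigma^{-2},R_{21}\Sigma^{-1}).$$

The next two lemmas will supply perturbations that realise these quantities. The first relates $\mu$ to

$$\varphi=\max_{\|C\|_2\le1}\Big(\sum_{i=1}^r\|e_i^TCYD_i\|^2\Big)^{1/2},\qquad C\in\mathbb R^{r\times r}.$$

It uses a dual pair of semidefinite programs familiar from quantum detection theory [13].

**LEMMA 2.** $\mu\le\frac54\sqrt6\,\varphi$.

PROOF. Let $g_j$ be the columns of $G$, and let $w_{ij}=2\sigma_i\sigma_j/(\sigma_i^2+\sigma_j^2)$. Then

$$YD_i^2Y=\sum_jw_{ij}^2\,g_jg_j^T. \tag{2.7}$$

Partition the indices into the nonempty sets $I_l=\{j:2^l\le\sigma_j<2^{l+1}\}$, and let $G_l$ consist of the columns $g_j$, $j\in I_l$. If $i\in I_l$ and $j\in I_{l+d}$ then $w_{ij}^2\le\min(1,4^{2-|d|})$. These bounds sum to less than 6 over all integers $d$. Hence

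$$\mu^2\le6\nu^2,\qquad \nu^2=\min\{\operatorname{trace}\Lambda:\ \Lambda\succeq G_lG_l^T\text{ for all }l\}. \tag{2.8}$$

This program is strictly feasible, so its dual has the same value and attains it [11]. That is, there are $W_l\succeq0$ with $\sum_lW_l=I$ and $\nu^2=\sum_l\|W_l^{1/2}G_l\|^2$.

Choose $O_l$ with $|I_l|$ orthonormal rows whose span contains the columns of $W_l^{1/2}G_l$. Let the rows of $C$ indexed by $I_l$ be those of $O_lW_l^{1/2}$. Then $C^TC\preceq I$. Since $w_{ij}\ge4/5$ for $i,j\in I_l$,

$$\varphi^2\ge\sum_{i,j}w_{ij}^2(e_i^TCg_j)^2\ge\frac{16}{25}\sum_l\|O_lW_l^{1/2}G_l\|^2=\frac{16}{25}\nu^2.\qquad ■$$

For $C\in\mathbb R^{r\times r}$ let $\mathcal T(C)$ have entries $(c_{ij}+c_{ji})/(\sigma_i^2+\sigma_j^2)$. Thus $\mathcal T$ annihilates skew-symmetric matrices, and $\mathcal T(\Sigma C)=S_\Sigma(C)$. By Lemma 1,

$$\|\mathcal T(C)\|\le\sqrt2\,\|\Sigma^{-2}C\|,\qquad \|\mathcal T(\Sigma CY)\|\le\varphi\|C\|_2. \tag{2.9}$$

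For $\Delta=[\Delta_1;\Delta_2]\in\mathbb R^{m\times r}$, where the semicolon separates block rows and $\Delta_1$ is square, define

$$\Psi_1(\Delta)=\mathcal T(\Sigma\Delta_1Y+\Delta^TR_0),\qquad \Psi_2(\Delta)=\mathcal T(\Sigma\Delta_1G\Delta_1+\Delta_2^TR_{21}\Sigma^{-1}\Delta_1).$$

Let $\psi_k=\max\{\|\Psi_k(\Delta)\|:\|\Delta\|_2\le1\}$. The following lemma limits the cancellation that can occur in these expressions.

**LEMMA 3.**

(a) *$\varphi\le2\sqrt2\,\psi_1$ and $\mu+\rho\le15\psi_1$.*

(b) *$a\le4\psi_2+\psi_1/\sigma_r$ and $b\le2\psi_2$.*

PROOF. Let $D=\operatorname{diag}(d_i)$ and $D'=\operatorname{diag}(d_i')$ have independent, uniformly distributed signs on their diagonals. The mean square of a linear combination of distinct products of these signs is the sum of the squares of its coefficients.

(a): The $(i,i)$ entry of $\Psi_1([D;0])$ is $d_iy_{ii}/\sigma_i$. For $i\ne j$ the $(i,j)$ entry is

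$$\frac{d_i(\sigma_iy_{ij}+\sigma_jk_{ij})+d_j(\sigma_jy_{ij}-\sigma_ik_{ij})}{\sigma_i^2+\sigma_j^2},$$

which has mean square $(y_{ij}^2+k_{ij}^2)/(\sigma_i^2+\sigma_j^2)$. Therefore

$$\sum_i\frac{y_{ii}^2}{\sigma_i^2}+\sum_{i\ne j}\frac{k_{ij}^2}{\sigma_i^2+\sigma_j^2}\le\psi_1^2. \tag{2.10}$$

Now let $C$ attain the maximum defining $\varphi$, and define $H$ and $H'$ by

$$h_{ij}=\frac{\sigma_i(CY)_{ij}}{\sigma_i^2+\sigma_j^2},\qquad h'_{ij}=\frac{c_{ii}k_{ij}\sigma_j}{\sigma_i^2+\sigma_j^2}.$$

Then $\varphi=2\|H\|$. Pairing the entries $(i,j)$ and $(j,i)$ and using (2.10) gives $\|H'\|^2\le\psi_1^2/2$.

Consider $\Psi_1([DC;0])$. Since $k_{ii}=0$, the coefficient of $d_i$ is $h_{ij}+h'_{ij}$ in each of the entries $(i,j)$ and $(j,i)$, $j\ne i$, and is $2h_{ii}$ in the entry $(i,i)$. Averaging gives $2\|H+H'\|^2\le\psi_1^2$. Hence $\varphi\le2\sqrt2\,\psi_1$, and Lemma 2 yields $\mu\le5\sqrt3\,\psi_1$.

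To bound $\rho$, write $R_0=QL$, where $Q$ has orthonormal columns and $L$ is $r\times r$ lower triangular. As $\sigma_i\le\sigma_j$ for $i>j$,

$$\|\mathcal T(L)\|^2=\sum_i\frac{l_{ii}^2}{\sigma_i^4}+2\sum_{i>j}\frac{l_{ij}^2}{(\sigma_i^2+\sigma_j^2)^2}\ge\frac{\rho^2}2.$$

Taking $\Delta=Q$ and using (2.9), we get $\|\mathcal T(L)\|\le\psi_1+\varphi$. Thus $\rho\le(4+\sqrt2)\psi_1$, and (a) follows.

(b): Let $G=U\operatorname{diag}(t_i)V^T$ be an SVD with $t_1\le\dots\le t_r$, so that $a^2=\sum_it_i^2/\sigma_i^2$. Put $C=DU^T$ and $C'=VD'$. Subtracting the values of $\Psi_2$ at the two points $[(C\pm C')/2;0]$ gives

$$\|\mathcal T(\Sigma(CGC'+C'GC))\|\le4\psi_2.$$

The coefficient of $d_id_i'$ in the $(i,i)$ entry of this matrix is $(t_i+u_{ii}v_{ii}y_{ii}/\sigma_i)/\sigma_i$. Averaging, and then using the triangle inequality and (2.10), we find

$$4\psi_2\ge a-\Big(\sum_iy_{ii}^2/\sigma_i^4\Big)^{1/2}\ge a-\psi_1/\sigma_r.$$

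Finally, choose $C_1$ and $C_2$ of 2-norm at most one so that $C_2^TR_{21}\Sigma^{-1}C_1$ is diagonal, with the singular values of $R_{21}\Sigma^{-1}$ in increasing order. The values of $\Psi_2$ at $[C_1;\pm C_2]/\sqrt2$ differ by a matrix of norm $b$. ■

We can now determine the sensitivity of the solution.

**THEOREM 1.** *Let $A,B\in\mathbb R^{m\times n}$, with $m\ge n$ and $\operatorname{rank}(A)=r\ge1$. Define*

$$c_1=\mu+\|R_0\Sigma^{-2}\|+\pi(\Sigma^{-1},Z)+\pi(\Sigma^{-2},R_{22}),$$

$$c_2=\pi(\Sigma^{-1},Y\Sigma^{-1})+\pi(\Sigma^{-2},R_{21}\Sigma^{-1}),$$

$$\Phi=\beta/\sigma_r+c_1\alpha+c_2\alpha^2.$$

*If $\theta=\alpha/\sigma_r<1$, then the supremum $\omega_X$ of $\|\hat X-X\|$ over the perturbations* (1.2) *satisfies*

$$c\,\Phi\le\omega_X\le\frac{4}{(1-\theta)^2}\,\Phi. \tag{2.11}$$

*Here one may take $c=1/70$ if $\theta\le1/40$, and $c=1/112000$ otherwise. The last two terms of $c_1$ are absent if $r=n$.*

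PROOF. *Upper bound.* Put $q=1/(1-\theta)$. The singular values of $\hat A$ satisfy $\sigma_i/q\le\hat\sigma_i\le q\sigma_i$ for $i\le r$, and $\|\hat A^+A\|_2\le1+q\theta=q$. We bound the terms of (2.3) in turn.

By Lemma 1(a), $\|S_{\hat A}(F)\|\le\sqrt2\,q\beta/\sigma_r$.

If $A^TM=0$ then $\hat A^+M=(\hat A^T\hat A)^+E^TM$, and so $\|\hat A^+M\|\le q^2\alpha\,\pi(\Sigma^{-2},M)$. We apply this to $R_N$ and to $(I-AA^+)K$. Also $\|\hat A^+AA^+K\|\le q\|A^+K\|=q\rho$, because $K$ is skew-symmetric. Hence

$$\|S_{\hat A}(KE)\|\le\sqrt2\,(q\alpha\rho+q^2\alpha^2b),\qquad \|S_{\hat A}(R_N)\|\le\sqrt2\,q^2\alpha\,\pi(\Sigma^{-2},R_{22}). \tag{2.12}$$

Since $\hat N=N\hat N-A^+E\hat N$ and $NXN=0$,

$$\|\hat NX\hat N\|\le2\alpha\|\Sigma^{-1}Z\|+\alpha^2\|\Sigma^{-1}Y\Sigma^{-1}\|\le2\alpha\,\pi(\Sigma^{-1},Z)+\alpha^2a.$$

Write $X=X_0+X_1$ with $X_0=\operatorname{diag}(Y,0)$. Lemma 1(a), with (2.5) applied to each block column of $X_1$, gives

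$$\|S_{\hat A}(EX_1)\|\le2q\alpha\,\pi(\Sigma^{-1},Z).$$

For $S_{\hat A}(EX_0)$ we use Lemma 1(b). Let $\hat u_i$ be the left singular vectors of $\hat A$, and let $z_i^T$ consist of the first $r$ entries of $\hat u_i^TE$. The matrix $\Xi$ with rows $z_1^T,\dots,z_r^T$ satisfies $\|\Xi\|_2\le\alpha$.

Fix $i\le r$, and put $t=\hat\sigma_i$, $\Omega=(A^TA+t^2I)^{-1}$ and $\hat\Omega=(\hat A^T\hat A+t^2I)^{-1}$. Then

$$\hat\Omega=\Omega(I-E^T\hat A\hat\Omega)-\Omega A^TE\hat\Omega,$$

where $\|I-E^T\hat A\hat\Omega\|_2\le1+\alpha/(2t)\le q$ and $\|\hat\Omega\|_2\le t^{-2}$. We also have the inequalities between diagonal matrices

$$2t(\Sigma^2+t^2I)^{-1}\preceq qD_i,\qquad \Sigma(\Sigma^2+t^2I)^{-1}\preceq\Sigma^{-1}.$$

It follows that

$$\|2t\,\hat u_i^TEX_0\hat\Omega\|\le q^2\|z_i^TYD_i\|+2q\alpha\|z_i^TG\|/\sigma_i.$$

If $\Lambda$ solves (2.6), then $\sum_i\|z_i^TYD_i\|^2\le\operatorname{trace}(\Xi\Lambda\Xi^T)\le\alpha^2\mu^2$. Therefore

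$$\|S_{\hat A}(EX_0)\|\le q^2\alpha\mu+2q\alpha\|\Sigma^{-1}\Xi G\|\le q^2\alpha\mu+2q\alpha^2a.$$

When these bounds are added, each term of $\Phi$ has a coefficient at most $4q^2$.

*Lower bound.* It suffices to treat $\theta\le1/40$, since replacing $\alpha$ by $\alpha/40$ does not increase $\omega_X$ and reduces $\Phi$ by a factor at most 1600. The choice $E=0$, $F=\beta e_re_r^T$ gives $\beta/\sigma_r\le\omega_X$.

From now on take $F=0$ and $E=[E_0,\,0]$, where $E_0$ is $m\times r$ and $\|E_0\|_2\le\alpha$. Such a perturbation preserves the null space of $A$, and the problem separates. With $\hat A_0=A_0+E_0$, the block $\hat Y$ solves the SP problem for $\hat A_0$ and the first $r$ columns of $B$. The block $\hat Z$ solves the LS problem for $\hat A_0$ and the remaining columns, so that

$$\hat Z-Z=-\hat A_0^+(E_0Z+[0;R_{22}]).$$

For $E_0=[E_1;0]$ this equals $-(I+\Sigma^{-1}E_1)^{-1}\Sigma^{-1}E_1Z$. Half the difference of its values for $E_0=[0;\pm E_2]$ is $-(I+\Sigma^{-2}E_2^TE_2)^{-1}\Sigma^{-2}E_2^TR_{22}$. Since $\|\hat X-X\|\ge\sqrt2\,\|\hat Z-Z\|$ and $1+\theta\le\sqrt2$, (2.5) gives

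$$\alpha\,\pi(\Sigma^{-1},Z)\le\omega_X,\qquad \alpha\,\pi(\Sigma^{-2},R_{22})\le\omega_X. \tag{2.13}$$

To obtain the remaining terms we parametrise $E_0$ so that the normal equations become almost quadratic. Let $\eta=39\alpha/40$ and $\tau=\eta/\sigma_r\le1/40$. For $\|\Delta\|_2\le\eta$ put

$$J=\Sigma^{-1}\Delta_1,\qquad M=(I-J)^{-1},\qquad E_0=\Delta M.$$

Then $\|E_0\|_2\le\eta/(1-\tau)\le\alpha$ and $\hat A_0=[\Sigma;\Delta_2]M$. By the original and perturbed normal equations, the matrix

$$\hat A_0^T\hat A_0(\hat Y-Y)+\hat A_0^TE_0Y+E_0^TR_0$$

is skew-symmetric. It remains so after multiplication by $M^{-T}$ on the left and $M^{-1}$ on the right, which turns it into

$$(\Sigma^2+\Delta_2^T\Delta_2)M(\hat Y-Y)M^{-1}+\big(\Sigma(\Delta_1+\Gamma)Y+\Delta^TR_0\big)(I-J).$$

Here we have used $M=I+JM$ and set

$$\Gamma=(\Delta_1J+\Sigma^{-1}\Delta_2^T\Delta_2)M,\qquad \|\Gamma\|_2\le\frac{2\tau\eta}{1-\tau}.$$

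Apply $\mathcal T$. The term $\Delta_1^TR_{11}\Sigma^{-1}\Delta_1$ is skew-symmetric and drops out, leaving

$$\Psi_1(\Delta)-\Psi_2(\Delta)=-\mathcal T\big((\Sigma^2+\Delta_2^T\Delta_2)M(\hat Y-Y)M^{-1}\big)-\mathcal T(\Sigma\Gamma Y)+\mathcal T(\Sigma\Gamma G\Delta_1).$$

By (2.9) and (2.5),

$$\|\Psi_1(\Delta)-\Psi_2(\Delta)\|\le\sqrt2\,(1+\tau^2)\frac{1+\tau}{1-\tau}\,\omega_X+\frac{2\tau}{1-\tau}\big(\eta\varphi+\sqrt2\,\eta^2a\big).$$

As $\Psi_1$ is odd and $\Psi_2$ is even, the right-hand side also bounds $\Theta=\max(\eta\psi_1,\eta^2\psi_2)$. Lemma 3 gives $\eta\varphi\le2\sqrt2\,\Theta$ and $\eta^2a\le(4+\tau)\Theta$. Since $\tau\le1/40$,

$$\Theta\le\frac32\omega_X+\frac{2\sqrt2\,\tau(6+\tau)}{1-\tau}\Theta\le\frac32\omega_X+\frac12\Theta.$$

Thus $\Theta\le3\omega_X$, whence $\alpha\psi_1\le3.1\,\omega_X$ and $\alpha^2\psi_2\le3.2\,\omega_X$. A second use of Lemma 3 yields

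$$\alpha(\mu+\rho)+\alpha^2(a+b)\le(15+\theta)\alpha\psi_1+6\alpha^2\psi_2\le66\,\omega_X.$$

Together with (2.13) and $\beta/\sigma_r\le\omega_X$, this gives $\Phi\le70\,\omega_X$. ■

For the residual no second order term is needed. We leave aside the case $m=n=1$, in which $R=\hat R=0$.

**THEOREM 2.** *Let $A$ and $B$ be as in Theorem 1, and define*

$$\Phi_R=\beta+\alpha\big(\|X\|+\|RA^+\|+\pi(\Sigma^{-1},R_{22})\big).$$

(a) *For all $\alpha$ and $\beta$, $\omega_R\le\sqrt2\,\Phi_R$.*

(b) *If $m>r$ and $\theta<1$, then $\omega_R\ge\Phi_R/11$.*

(c) *Let $m=n=r\ge2$ and $\theta<1$. With $v_i$ the right singular vectors of $A$, let $\Phi_R'$ be obtained from $\Phi_R$ by replacing $\|X\|$ with*

$$\xi=\|X[v_1,\dots,v_{n-1}]\|+(\sigma_n/\sigma_{n-1})\|Xv_n\|.$$

*Then $\Phi_R'/11\le\omega_R\le\sqrt2\,\Phi_R'/(1-\theta)$.*

PROOF. (a): Let $P=AA^+$ and $\hat P=\hat A\hat A^+$. For orthogonal projectors of equal rank, $\hat P(I-P)$ and $(I-\hat P)P$ have the same singular values [10, Ch. I]. Since $(I-\hat P)P=-(I-\hat P)EA^+$, the $k$th of these is at most $\alpha s_k(A^+)$. Now $\hat\Pi(K\hat A)=0$ and $R_N=(I-P)R_N$, so

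$$\|\hat\Pi R\|\le\|KE\|+\|\hat PR_N\|\le\sqrt2\,\alpha\|RA^+\|+\alpha\,\pi(\Sigma^{-1},R_{22}). \tag{2.14}$$

The result follows from (2.4).

(b): Taking $E=0$ and $F=\beta e_me_1^T$ gives $\beta\le\omega_R$. Otherwise take $F=0$ and $E=[E_0,\,0]$. The problem separates as before, and (2.4) applies to its first $r$ columns.

Let $R_0=QL$ as in Lemma 3, and let $E_0=\alpha Q$. Define a symmetric matrix $W$ by $w_{ij}=l_{ij}/\sigma_j^2$ for $i\ge j$. Then

$$\langle R_0,\hat A_0W\rangle=\alpha\|RA^+\|^2,\qquad \|\hat A_0W\|\le(1+\theta)\|\Sigma W\|\le2\sqrt2\,\|RA^+\|.$$

The first term of (2.4) therefore gives

$$\alpha\|RA^+\|\le2\sqrt2\,\omega_R. \tag{2.15}$$

Next, since $m>r$, there is an $m\times r$ matrix $Q$ with orthonormal columns such that $L=QY$ is strictly lower triangular: triangularise $Y$ and shift it down one row. Let $E_0=\alpha Q$. Let $K'$ be the $m\times m$ skew-symmetric matrix with $k'_{ij}=l_{ij}/\sigma_j$ for $i>j$, $j\le r$, and with $k'_{ij}=0$ for $i,j>r$.

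The matrix $K'\hat A_0$ is orthogonal to $\hat A_0W$ for every symmetric $W$, and $\langle E_0Y,K'E_0\rangle=0$. Hence

$$\langle E_0Y,K'\hat A_0\rangle=\alpha\|Y\|^2,\qquad \|K'\hat A_0\|\le\|K'A_0\|+\alpha\|K'\|\le\sqrt2(1+\theta)\|Y\|,$$

and the second term of (2.4) gives $\alpha\|Y\|\le2\sqrt2\,\omega_R$.

Finally, let $E_0=[0;E_2]$. The change in the last $n-r$ columns of the residual is the sum of the mutually orthogonal terms $-\hat P[0;R_{22}]$ and $(I-\hat P)[0;E_2Z]$. Their norms are

$$\|(\Sigma^2+E_2^TE_2)^{-1/2}E_2^TR_{22}\|\ge\frac{\|\Sigma^{-1}E_2^TR_{22}\|}{\sqrt2},\qquad \|(I+E_2\Sigma^{-2}E_2^T)^{-1/2}E_2Z\|\ge\frac{\|E_2Z\|}{\sqrt2}.$$

By (2.5), the first gives $\alpha\,\pi(\Sigma^{-1},R_{22})\le\sqrt2\,\omega_R$. As $\operatorname{rank}(Z)\le n-r\le m-r$, the second gives $\alpha\|Z\|\le\sqrt2\,\omega_R$. Adding the five bounds, and using $\|X\|\le\|Y\|+\sqrt2\|Z\|$, we get $\Phi_R\le(3+5\sqrt2)\,\omega_R\le11\,\omega_R$.

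(c): By a dimension count, the range of $I-\hat\Pi$ consists of the matrices $K'\hat A$ with $K'$ skew-symmetric. For such $K'$ we have $\langle EX,K'\hat A\rangle=\langle EX,K'A\rangle$ and $\|K'E\|\le\theta\|K'A\|$. So $\|(I-\hat\Pi)(EX)\|$ lies between $d/(1+\theta)$ and $d/(1-\theta)$, where $d$ is the norm of the SP residual for the data $A$ and $M=EX$. By [7, (2.6)],

$$d^2=\sum_{i<j}\frac{(\sigma_jm_{ij}-\sigma_im_{ji})^2}{\sigma_i^2+\sigma_j^2}.$$

Treating the last column of $M$ separately from the others gives $d\le\alpha\xi$. With (2.4) and (2.14), this proves the upper bound.

If the rows of $E$ are given random signs, the mean of $d^2$ is $\sum_{i\ne j}\sigma_j^2m_{ij}^2/(\sigma_i^2+\sigma_j^2)$. Take $E/\alpha$ orthogonal, first so that the leading $n-1$ columns of $M$ are strictly lower triangular, and then so that its last column is a multiple of $e_{n-1}$. These choices show that each of the two terms of $\alpha\xi$ is at most $2\sqrt2\,\omega_R$. The proof of (2.15) still applies, and $\beta\le\omega_R$ follows on taking $E=0$ and $F$ of the form $K'A$. Thus $\Phi_R'\le(1+6\sqrt2)\,\omega_R\le11\,\omega_R$. ■

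## 3. Computation.

Algorithm SP of [7] computes the SVD of $A$, from which the blocks of $X$ and $R$ used above are obtained by matrix multiplication. Every quantity in Theorems 1 and 2 other than $\mu$ then requires only norms or singular values. The number $\mu^2$ is the value of a semidefinite program with $r$ constraints of order $r$.

One can avoid this program at a small cost in sharpness. Let $p\le\min(r,\,2+\log_2\kappa)$ be the number of sets $I_l$ in the proof of Lemma 2. By (2.7), $\frac{16}{25}G_lG_l^T\preceq YD_i^2Y\preceq GG^T$ for $i\in I_l$. Hence

$$\frac{4}{5\sqrt p}\,\|Y\Sigma^{-1}\|\le\mu\le\|Y\Sigma^{-1}\|. \tag{3.1}$$

The factor $\sqrt p$ cannot be removed. If $\sigma_i=2^{-i}$ and $Y=yy^T$ with $y=(\sigma_1,\dots,\sigma_r)^T$, then $p=r$ and $\|Y\Sigma^{-1}\|=\sqrt r\,\|y\|$, whereas $\mu\le\sqrt6\,\|y\|$ by (2.8).

For full rank problems there is a closed form bound with better constants. Let $R_{LS}=AA^+B-B$ be the residual of the unconstrained problem.

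**COROLLARY 1.** *If $r=n$ and $\theta<1$, then*

$$\|\hat X-X\|\le\frac1{1-\theta}\left(\frac\beta{\sigma_n}+\alpha\|XA^+\|+\alpha\min\left\{\frac{\|R\|}{\sigma_n^2},\ \sqrt2\,\|R(A^TA)^{-1}\|+\frac{\sqrt2\,\theta}{1-\theta}\,\frac{\|R_{LS}A^+\|}{\sigma_n}\right\}\right).$$

*The right-hand side never exceeds that of* (1.3). *Moreover, for $n\ge2$,*

$$\|R(A^TA)^{-1}\|^2\le\frac{\|R\|^2-\|R_{LS}\|^2}{\sigma_{n-1}^2\sigma_n^2}+\frac{\|R_{LS}\|^2}{\sigma_n^4}. \tag{3.2}$$

PROOF. By Lemma 1(c) and $\|A\hat A^+\|_2\le q$,

$$\|S_{\hat A}(F-EX)\|\le q\,(\beta/\sigma_n+\alpha\|XA^+\|).$$

The remaining term of (2.3) is $S_{\hat A}(KE)=-S_{\hat A}(\hat\Pi R)$. Since $R_{LS}=[0;R_{21}]$, we have $b\le\|R_{LS}A^+\|/\sigma_n^2$, and (2.12) gives the second entry in the minimum.

The first entry comes from Wedin's argument. For symmetric $W\ne0$ we have $\|EW\|\le\theta\|AW\|$, so the sine of the angle between $AW$ and $\hat AW$ is at most $\theta$. As $R$ is orthogonal to $AW$, it follows that $\|\hat\Pi R\|\le\theta\|R\|$, and Lemma 1(c) applies.

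For (3.2), note that each pair $i<j$ contributes $k_{ij}^2(\sigma_i^2+\sigma_j^2)$ to $\|R_{11}\|^2=\|R\|^2-\|R_{LS}\|^2$. Its contribution to $\|R_{11}\Sigma^{-2}\|^2$ is this amount divided by $\sigma_i^2\sigma_j^2$. ■

Thus the factor $\sigma_n^{-2}$ is needed only for the unconstrained residual. For the additional residual caused by the symmetry constraint, $(\sigma_{n-1}\sigma_n)^{-1}$ suffices. A dependence on the two smallest singular values is also known for the orthogonal Procrustes problem [9].

## 4. Examples and discussion.

In both examples $s>0$ is small, $\kappa=1/s$ and $\theta\le1/2$. First take

$$A=\begin{bmatrix}1&0\\0&s\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&0\\1&0\end{bmatrix},\qquad \beta=0.$$

Here $X=\operatorname{diag}(1,0)$, $\|R\|=1$, $c_1=2$ and $c_2=s^{-1}+s^{-2}$. By Theorem 1, $\omega_X$ is of exact order $\alpha+\alpha^2/s^2$. The orders of magnitude as $s\to0$ compare as follows.

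| $\alpha$ | first order term | $\omega_X$ | bound (1.3) |
|---|---|---|---|
| $s^2$ | $s^2$ | $s^2$ | $1$ |
| $s^{3/2}$ | $s^{3/2}$ | $s$ | $s^{-1/2}$ |

In the first row (1.3) exceeds the largest possible error by a factor of order $\kappa^2$. In the second row a first order analysis underestimates the error by an unbounded factor, even though $\theta\to0$. So even an exact condition number would not replace Theorem 1. The second order effect can be checked directly: for $E=t(e_1+e_3)e_2^T$ the normal equations give

$$\hat x_{22}=-\frac{t^2}{(s^2+t^2)(1+s^2+2t^2)}.$$

Now take

$$A=\begin{bmatrix}1&0\\0&s\end{bmatrix},\qquad B=\begin{bmatrix}1&-s\\1&s\end{bmatrix}.$$

Then $X=I$, and the residual is large: $\|R\|=\|B\|/\sqrt2$. Nevertheless, $\omega_X$ is of order $\kappa(\alpha+\beta)$ by Theorem 1, and $\omega_R$ is of order $\alpha+\beta$ by Theorem 2. The bounds (1.3) and (1.4) contain terms of order $\kappa^2\alpha$ and $\kappa\alpha$, respectively.

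The bounds in [7] suggest that, as for the LS problem, a large residual makes the sensitivity of the solution proportional to $\kappa^2$ and that of the residual proportional to $\kappa$. The examples show that neither need be true of an SP problem. Its sensitivity depends on how $X$ and $R$ are distributed among the singular directions of $A$, in the way that Theorems 1 and 2 describe. We have not optimised the constants, and we do not claim that the growth of the upper bounds as $\theta\to1$ is sharp.
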